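# A short convergence proof for an inertial hybrid conjugate gradient projection algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xia and Li proved that every infinite run of their inertial hybrid conjugate gradient projection algorithm converges to a solution of a convex-constrained equation, provided that the mapping is continuous and monotone and a solution exists. We give a shorter, self-contained proof for the full range of parameters. It rests on one explicit energy with two properties: (i) it is non-increasing, even when the inertial parameters oscillate; (ii) it is comparable to the squared distance to a given solution, up to a term that tends to zero. This energy replaces the usual summability analysis of the inertial terms, and no convergence lemma for perturbed recurrences is needed.

**Keywords:** monotone equations; conjugate gradient projection method; inertial extrapolation; Lyapunov function; global convergence

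**Mathematics Subject Classification:** 65K05, 90C56

## 1. Introduction

Let $G:\mathbb R^n\to\mathbb R^n$ be continuous and let $\mathcal D\subseteq\mathbb R^n$ be non-empty, closed and convex. We consider the problem

$$G(x)=0,\qquad x\in\mathcal D. \tag{1.1}$$

For monotone $G$, many derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [1]. Yin et al. [2] combined it with a hybrid conjugate gradient direction and the adaptive line search used below. Jin et al. [3] added Anderson acceleration, and Hamiss et al. [4] studied spectral directions. Ibrahim et al. [5] proposed a framework with inertia and approximate projections. Our subject is the inertial hybrid conjugate gradient projection-based (IHCGPB) algorithm of Xia and Li [6]. Their main theorem, reached through six lemmas, says that its iterates converge to a solution when $G$ is monotone and (1.1) is solvable.

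Without inertia, such proofs are short because the distance to each solution never increases. Inertia can destroy this property, and there are two familiar remedies. If the lengths of the extrapolations are summable, as in [3], they can be treated as errors. The inertial rule of [6] only bounds the $k$th length by a multiple of $1/k$, so this remedy does not apply directly. The other remedy is due to Alvarez and Attouch [7]; see [8, Lemma A.1] for a statement. One proves that the positive increments of the squared distance are summable, subtracts their partial sums, and deduces that the distance has a limit. This route is taken in [6], and also in the analysis of inertial fixed-point iterations by Maulén et al. [9].

We avoid both remedies. The contributions of this note are the following.

♦ We give a closed-form, non-increasing energy for the IHCGPB algorithm. Its decrease follows by averaging two one-step inequalities.

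♦ We deduce [6, Theorem 1] under its original assumptions. The same energy yields boundedness, vanishing steps and convergence of the whole sequence, so the proof has the same structure as in the non-inertial case.

The other ingredients are known, and we prove them again for completeness. The direction estimates are essentially those of [6], the projection inequality comes from [1], and the expansion of the extrapolated distance is used in [7]. Passing to the limit in a rejected trial step is standard; see [3, 4, 6].

## 2. Motivation and algorithm

Let $a_k$ be the squared distance from the $k$th iterate to a solution, and let $\tau_k\in[0,\tau]$ be the inertial parameter, where $\tau<1$. Inertial methods lead to inequalities of the form

$$a_{k+1}-a_k\le\tau_k(a_k-a_{k-1})+\text{error}.$$

For constant $\tau_k=\tau$, this suggests the energy $a_k-\tau a_{k-1}$. Energies of this type occur in [7] and [9, Theorem 4], which are the closest precedents for our argument. There the inertial parameters must be non-decreasing, and convergence of $a_k$ is still obtained by summing positive increments. We use instead

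$$a_k-\tau\min\{a_k,a_{k-1}\}.$$

The minimum accommodates every choice of $\tau_k\in[0,\tau]$. It also keeps the expression between $(1-\tau)a_k$ and $a_k$, which makes a separate convergence argument for the distances unnecessary. We have not seen the truncated energy used in this way.

We now recall the method of [6]. Given $x_{k-1}$ and $x_k$, put

$$y_k=x_k+\tau_k(x_k-x_{k-1}),\qquad
\tau_k=\begin{cases}\min\left\{\tau,\dfrac1{k^2\|x_k-x_{k-1}\|^2}\right\},&x_k\ne x_{k-1},\\[2mm] \tau,&x_k=x_{k-1}.\end{cases} \tag{2.1}$$

Write $g_k=G(y_k)$. The directions are $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$ for $k\ge1$. If

$$-\upsilon_1\|g_{k-1}\|^2\le g_k^Td_{k-1}\le\upsilon_2\|g_{k-1}\|^2, \tag{2.2}$$

the method uses the hybrid coefficient

$$\beta_k=\frac{2\left(\|g_k\|^2-\lambda_k(g_k^Tg_{k-1})^2/\|g_{k-1}\|^2\right)}{\max\left\{\|g_{k-1}\|^2+d_{k-1}^T(g_k-g_{k-1}),\ \mu_1\|g_{k-1}\|^2,\ \mu_2\|g_k\|\|d_{k-1}\|\right\}}. \tag{2.3}$$

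Otherwise it restarts with $\beta_k=\zeta\,g_k^Td_{k-1}/\|d_{k-1}\|^2$.

**Algorithm 1** (IHCGPB [6])

**Step 0.** Choose $x_{-1}=x_0\in\mathbb R^n$ and parameters

$$\epsilon\ge0,\quad \mu_1\ge2,\quad \mu_2,\varsigma,\sigma>0,\quad \kappa_2>\kappa_1>0,$$
$$\tau,\rho,\upsilon_1,\upsilon_2\in(0,1),\quad |\zeta|<1,\quad \lambda_k\in[0,1],\quad \gamma\in(0,2).$$

Start with $k=0$.

**Step 1.** Compute $y_k$ from (2.1). Stop if $\|G(x_k)\|\le\epsilon$ or $\|G(y_k)\|\le\epsilon$.

**Step 2.** Compute $d_k$. Let $t_k$ be the first number $t$ in the list $\varsigma,\varsigma\rho,\varsigma\rho^2,\dots$ such that

$$-G(y_k+td_k)^Td_k\ge\sigma t\,\min\{\kappa_2,\max\{\|G(y_k+td_k)\|,\kappa_1\}\}\,\|d_k\|^2. \tag{2.4}$$

Put $z_k=y_k+t_kd_k$. Stop if $\|G(z_k)\|\le\epsilon$.

**Step 3.** With $\mathcal P_{\mathcal D}$ the Euclidean projection onto $\mathcal D$, put

$$x_{k+1}=\mathcal P_{\mathcal D}[y_k-\gamma\vartheta_kG(z_k)],\qquad \vartheta_k=\frac{G(z_k)^T(y_k-z_k)}{\|G(z_k)\|^2}.$$

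Increase $k$ by one and return to Step 1.

**Remark 1.** The convergence theorem concerns infinite runs, as it implicitly does in [6]. In such a run $g_k\ne0$ and $G(z_k)\ne0$ for all $k$. Step 0 allows every parameter choice of [6], and also $\epsilon=0$ and $\lambda_k\in\{0,1\}$.

**Remark 2.** Besides the Cauchy–Schwarz inequality and elementary facts about limits and compactness, we use only the non-expansiveness of the projection: $\|\mathcal P_{\mathcal D}[u]-\mathcal P_{\mathcal D}[v]\|\le\|u-v\|$ for all $u,v\in\mathbb R^n$.

## 3. Theoretical analysis of the algorithm

Recall that $G$ is continuous. The remaining hypotheses are those of [6].

**Assumption A1:** The set $\mathcal D_*=\{x\in\mathcal D: G(x)=0\}$ is non-empty.

**Assumption A2:** $(G(u)-G(v))^T(u-v)\ge0$ for all $u,v\in\mathbb R^n$.

The first lemma contains all that we need about the directions.

**Lemma 1.** *Let $N=1-\max\{\upsilon_1,\upsilon_2,|\zeta|\}>0$ and $M=1+\max\{2/\mu_2,|\zeta|\}$. Every direction computed by Algorithm 1 satisfies*

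$$-g_k^Td_k\ge N\|g_k\|^2,\qquad \|d_k\|\le M\|g_k\|, \tag{3.1}$$

*and its line search terminates.*

*Proof.* The bounds are clear for $k=0$. For $k\ge1$ we have $d_{k-1}\ne0$ by induction, and it suffices to show that

$$|\beta_k\,g_k^Td_{k-1}|\le(1-N)\|g_k\|^2,\qquad |\beta_k|\,\|d_{k-1}\|\le(M-1)\|g_k\|.$$

At a restart, Cauchy–Schwarz gives both inequalities with the constant $|\zeta|$. Otherwise the numerator of (2.3) lies in $[0,2\|g_k\|^2]$. Since $\mu_1\ge2$,

$$0\le\beta_k\le\min\left\{\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\ \frac{2\|g_k\|}{\mu_2\|d_{k-1}\|}\right\},$$

and both inequalities follow, the first with the help of (2.2). Finally, as $t\to0$, the left side of (2.4) tends to $-g_k^Td_k>0$ and the right side tends to $0$. □

The next lemma introduces the energy. We first record that (2.4) gives

$$\vartheta_k\|G(z_k)\|^2=-t_kG(z_k)^Td_k\ge\sigma\kappa_1\|t_kd_k\|^2, \tag{3.2}$$

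so $\vartheta_k\ge0$. Put $\delta_k=\gamma(2-\gamma)\vartheta_k^2\|G(z_k)\|^2\ge0$.

**Lemma 2.** *Assume A1 and A2, and consider an infinite run. For $x_*\in\mathcal D_*$, let $a_k=\|x_k-x_*\|^2$ and, for $k\ge1$,*

$$m_k=\min\{a_k,a_{k-1}\},\qquad E_k=a_k-\tau m_k+\frac4k.$$

*Then, for all $k\ge1$,*

$$(1-\tau)a_k\le E_k\le a_k+\frac4k\qquad\text{and}\qquad E_{k+1}+(1-\tau)\delta_k\le E_k. \tag{3.3}$$

*Proof.* The two-sided bound holds because $0\le m_k\le a_k$.

By A2 we have $G(z_k)^T(z_k-x_*)\ge0$, and hence $G(z_k)^T(y_k-x_*)\ge\vartheta_k\|G(z_k)\|^2$. Since $\mathcal P_{\mathcal D}$ is non-expansive and fixes $x_*$,

$$a_{k+1}\le\|y_k-x_*-\gamma\vartheta_kG(z_k)\|^2\le\|y_k-x_*\|^2-\delta_k.$$

Put $r_k=\tau(a_k-m_k)+2/k^2\ge0$. Expanding the square, and using (2.1) and $a_k-m_k=\max\{0,a_k-a_{k-1}\}$, we get

$$\|y_k-x_*\|^2=a_k+\tau_k(a_k-a_{k-1})+\tau_k(1+\tau_k)\|x_k-x_{k-1}\|^2\le a_k+r_k.$$

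Consequently,

$$a_{k+1}-a_k+\delta_k\le r_k\qquad\text{and}\qquad a_{k+1}-m_{k+1}=\max\{0,a_{k+1}-a_k\}\le r_k.$$

Adding these two inequalities with weights $1-\tau$ and $\tau$ gives

$$a_{k+1}-\tau m_{k+1}+(1-\tau)\delta_k\le(1-\tau)a_k+r_k=a_k-\tau m_k+\frac2{k^2}.$$

Since $2/k^2\le4/k-4/(k+1)$ for $k\ge1$, this proves (3.3). □

**Theorem 1** ([6, Theorem 1]). *Let $G$ be continuous and assume A1 and A2. In every infinite run of Algorithm 1, the sequences $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge to the same solution of (1.1).*

*Proof.* Apply Lemma 2 with any $x_*\in\mathcal D_*$. As $E_k$ is non-negative and non-increasing, (3.3) shows that $\{x_k\}$ is bounded and that $\delta_k\to0$, that is, $\vartheta_k\|G(z_k)\|\to0$. By (2.1), $\|y_k-x_k\|\le1/k$. Continuity of $G$, (3.1) and $t_k\le\varsigma$ now show in turn that $\{y_k\}$, $\{d_k\}$, $\{z_k\}$ and $\{G(z_k)\}$ are bounded. Thus (3.2) gives $z_k-y_k=t_kd_k\to0$.

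Choose an infinite index set $K$ along which $(y_k,d_k,t_k)\to(\bar y,\bar d,\bar t)$. We claim that $-G(\bar y)^T\bar d\le0$. If $\bar t>0$, then $\bar d=0$ and the claim holds. If $\bar t=0$, then for large $k\in K$ the trial step $t_k/\rho$ was rejected, so

$$-G(y_k+\rho^{-1}t_kd_k)^Td_k<\sigma\kappa_2\rho^{-1}t_k\|d_k\|^2,$$

and the claim follows in the limit. Passing to the limit in (3.1), we obtain

$$N\|G(\bar y)\|^2\le-G(\bar y)^T\bar d\le0.$$

Moreover, $x_k\in\mathcal D$ for $k\ge1$, the set $\mathcal D$ is closed, and $x_k\to\bar y$ along $K$. Hence $\bar y\in\mathcal D_*$.

Now apply Lemma 2 with $x_*=\bar y$. Along $K$ we have $E_k\le\|x_k-\bar y\|^2+4/k\to0$. Being non-negative and non-increasing, the whole sequence $E_k$ tends to $0$. Since $(1-\tau)\|x_k-\bar y\|^2\le E_k$, we conclude that $x_k\to\bar y$. Finally, $y_k-x_k\to0$ and $z_k-y_k\to0$, so $y_k\to\bar y$ and $z_k\to\bar y$. □

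**Remark 3.** Under the hypotheses of Theorem 1, an infinite run has $G(x_k)\to0$. Hence the algorithm stops after finitely many iterations whenever $\epsilon>0$. As in [6], the stopping tests check the residual only, and not membership of $\mathcal D$.

**Remark 4.** The constant in [6, Lemma 5] is printed as $\min\{1+4/\mu_2,1+\zeta\}$. The case analysis there requires a maximum, with $|\zeta|$ in place of $\zeta$. This does not affect the theorem, and Lemma 1 supplies a valid constant.

**Remark 5.** The table shows which steps of the earlier proofs are removed. The results of [9] concern a different iteration, with non-decreasing inertial parameters, so only the treatment of inertia is compared.

| Task | Xia and Li [6] | Maulén et al. [9] | This note |
|---|---|---|---|
| Control the distances | Unroll a recurrence and bound a double series | Prove that an energy decreases and is non-negative, then sum positive increments | $(1-\tau)a_k\le E_1$ |
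| Show that $\lim a_k$ exists for every solution | Subtract partial sums to obtain a monotone sequence | The same | Not needed |
| Show that the steps vanish | Sum the recurrence again, using the earlier series | Sum the energy inequality | $(1-\tau)\delta_k\le E_k-E_{k+1}$ |
| Pass to the whole sequence | Use the existence of $\lim a_k$ | Opial's lemma | $E_k$ decreases to $0$ |

## 4. Conclusions

We have proved the convergence theorem of Xia and Li for continuous monotone equations with a solution in $\mathcal D$, without changing the algorithm or restricting its parameters. The simplification comes from replacing $a_{k-1}$ by $\min\{a_k,a_{k-1}\}$ in the classical inertial energy. The resulting quantity plays the role that the squared distance plays in methods without inertia. The conjugate gradient formulas enter only through (3.1), so the same proof applies to any directions that satisfy these two bounds with fixed positive constants.

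## References

1. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: Nonsmooth, piecewise smooth, semismooth and smoothing methods*, Kluwer, 1998, 355–369.
2. J. Yin, J. Jian, X. Jiang, M. Liu, L. Wang, A hybrid three-term conjugate gradient projection method for constrained nonlinear monotone equations with applications, *Numer. Algor.*, **88** (2021), 389–418.
3. J. Jin, H. Wang, K. Deng, Anderson acceleration of derivative-free projection methods for constrained monotone nonlinear equations, arXiv:2403.14924.
4. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570.
5. A. H. Ibrahim, M. Alshahrani, S. Al-Homidan, A unified derivative-free projection framework for convex-constrained nonlinear equations, *J. Optim. Theory Appl.*, **208**, no. 1, Article 11.
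6. Y. Xia, D. Li, An inertial hybrid CGP-based algorithm with restart strategy for constrained nonlinear equations and impulse noise image restoration, *AIMS Mathematics*, **10** (2025), 23360–23379. https://doi.org/10.3934/math.20251037
7. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
8. M. Marques Alves, M. Geremia, A relative-error inexact ADMM splitting algorithm for convex optimization with inertial effects, arXiv:2409.10311.
9. J. J. Maulén, I. Fierro, J. Peypouquet, Inertial Krasnoselskii-Mann iterations, arXiv:2210.03791.
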